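# On the Quadratic Shortest Path Problem with Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for the Quadratic Shortest Path Problem are commonly tested on directed grids with random costs. On such instances all paths have the same cost to first order, so what matters is how much a path saves against the mean. We determine the optimal saving on grids of any fixed dimension, for bounded linear costs and i.i.d. bounded or Gaussian pair costs of variance $\sigma^2$. If paths have $L$ arcs, it equals $(\mathrm{OPT}+o(1))\sigma L^{3/2}$ in probability, where OPT is given by a variational formula of Parisi type. A second formula defines a constant ALG. For every $\varepsilon>0$, an algorithm using $O_\varepsilon(L^2)$ arithmetic operations saves at least $(\mathrm{ALG}-\varepsilon)\sigma L^{3/2}$ with high probability. For Gaussian costs, no stable (overlap-concentrated) algorithm exceeds the constant ALG in expectation. Finally, we prove $\mathrm{ALG}\ge 0.868\,\mathrm{OPT}$. Hence 86% of the optimal saving can be found in quadratic time with high probability.

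**Keywords:** Shortest Path Problem, Quadratic 0–1 optimization, Random instances, Parisi formula

## 1 Introduction

The Quadratic Shortest Path Problem (QSPP) asks for a cheapest path between two nodes when every arc and every pair of arcs on the path is charged. Pair costs describe, for example, correlated travel times. Rostami, Malucelli, Frey and Buchheim [23] proved that the problem is strongly NP-hard and developed lower bounds of Gilmore–Lawler type. They tested these bounds on square grids with costs drawn uniformly from $\{1,\dots,10\}$. Later work showed that the general problem cannot be approximated unless P = NP [22], identified tractable cases [13], and introduced semidefinite bounds [14].

Worst-case results do not explain the random instances. What is their optimal value, and how close can a fast algorithm get to it? The classical argument of Burkard and Fincke [4] shows that the ratio between the best and the worst path tends to one. This gives the leading term, of order $L^2$ for paths of $L$ arcs, but does not distinguish an optimal path from an arbitrary one. Optimization affects the next term, of order $L^{3/2}$. To our knowledge, its coefficient has not been determined, either for the optimum or for the best algorithms in any broad class.

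The closest earlier results concern spin glasses. For a random quadratic form on the hypercube, the optimum is given by the Parisi formula [1,25], which extends to products of a fixed set of vectors [6,7,21]. Mourrat [20] rewrote it as a maximization over martingales. Following Subag [24], Montanari [19] gave an algorithm that is near-optimal on the hypercube under a hypothesis on the minimizer in the Parisi formula. El Alaoui, Montanari and Sellke [10] described the value of such algorithms by a control problem, and Huang and Sellke [15] showed that overlap-concentrated algorithms cannot exceed it. The paths of a grid do not form a product set, and they are sparse vectors in a space of much larger dimension. We also know nothing about the relevant minimizer.

In this paper we obtain four results for directed grids of fixed dimension, with bounded linear costs and i.i.d. bounded or Gaussian pair costs.

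1. The coefficient of the second term of the optimum converges to a constant OPT, described by a problem with *linear* random arc rewards (Theorem 1).
2. A second constant ALG is reached, up to any $\varepsilon>0$, with $O_\varepsilon(L^2)$ arithmetic operations (Theorem 2). On the square grid this is linear in the number of nodes, although there are $\Theta(L^4)$ pair costs.
3. For Gaussian costs, no stable algorithm exceeds ALG in expectation (Theorem 3).
4. We have $\mathrm{ALG}\ge0.868\,\mathrm{OPT}$ (Theorem 4).

The first three results adapt the ideas cited above. The fourth turns them into an approximation guarantee that needs no hypothesis on the Parisi minimizer. It rests on a random change of time, and we know of no earlier comparison of this kind. All four hold for a wider class of graphs, on which the factor 0.868 cannot be raised above $2\sqrt2/3\approx0.943$.

## 2 Problem formulation and two constants

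We consider acyclic digraphs with a source and a target, and allow parallel arcs. A *path* runs from the source to the target and is identified with its incidence vector.

**Definition 1.** A sequence $(G_n)$ of such graphs is *additive* if

- all paths of $G_n$ have $L=nL_1$ arcs, for a constant $L_1$;
- the set $X_n$ of paths satisfies $2\le|X_n|\le e^{CL}$, for a constant $C$;
- the series composition of $G_a$ and $G_b$ is a subgraph of $G_{a+b}$ with the same source and target.

The main example is the grid $\{0,\dots,n\}^d$ for fixed $d\ge2$, with arcs directed from $(0,\dots,0)$ towards $(n,\dots,n)$. Here $L=dn$ and $C=\ln d$. We fix an additive sequence and let $n\to\infty$. The problem is

$$\text{QSPP:}\qquad z^*=\min_{x\in X_n} z(x),\qquad z(x)=\sum_e c_ex_e+\sum_{e<f}q_{ef}x_ex_f .$$

The $c_e$ are uniformly bounded. The $q_{ef}$ are independent with a fixed law, bounded or Gaussian, of mean $\mu$ and variance $\sigma^2>0$. Let $J$ be the symmetric matrix with zero diagonal and entries $J_{ef}=(\mu-q_{ef})/\sigma$. The *saving* of a path is

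$$\mu\binom L2-z(x)=\sigma\sqrt L\,H(x)+O(L),\qquad\text{where } H(x)=\frac{\langle x,Jx\rangle}{2\sqrt L}. \tag{1}$$

It therefore suffices to maximize $H$ up to an error $o(L)$.

Both constants come from a problem in which linear arc rewards are revealed gradually.

**Definition 2.** Let $X\subseteq\{0,1\}^D$ consist of vectors with $\ell$ ones. A *rule* on $X$ consists of a right-continuous filtration $(\mathcal F_t)_{0\le t\le1}$, a standard $(\mathcal F_t)$-Brownian motion $W$ in $\mathbb R^D$, and an $\mathcal F_1$-measurable random element $x\in X$. With $m_t=\mathbb E[x\mid\mathcal F_t]$, its *gain* and *profile* are

$$\mathrm{gain}=\frac1\ell\,\mathbb E\langle W_1,x\rangle,\qquad r(t)=\frac1\ell\,\mathbb E\|m_t\|^2 .$$

The profile measures how much of the path is decided at time $t$. It is nondecreasing and right-continuous, and $r(1)=1$. Consider the conditions

$$\int_t^1\bigl(r(s)-s\bigr)\,ds\ge0\quad\text{for all }t\in[0,1], \tag{O}$$

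$$r(t)\ge t\quad\text{for all }t\in[0,1]. \tag{A}$$

Let $\mathrm{OPT}(X)$ and $\mathrm{ALG}(X)$ be the suprema of the gain under (O) and (A), respectively. These are analogues of the martingale problems in [20] and [10]. We set

$$\mathrm{OPT}=\sup_M\mathrm{OPT}(X_M),\qquad \mathrm{ALG}=\sup_M\mathrm{ALG}(X_M).$$

We use two facts about finite families of Gaussian variables; see [3].

- **(G1)** If $(Y_i)_{i\in I}$ and $(Z_i)_{i\in I}$ are centered Gaussian vectors with $\mathbb E(Y_i-Y_j)^2\le\mathbb E(Z_i-Z_j)^2+\eta$ for all $i,j$, then $\mathbb E\max Y_i\le\mathbb E\max Z_i+\sqrt{\eta\ln|I|}$. This is the Sudakov–Fernique inequality, applied after adding independent noise of variance $\eta/2$ to each $Z_i$.
- **(G2)** If $F_i$, $i\in I$, are $a$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max F_i\le\max\mathbb EF_i+a\sqrt{2\ln|I|}$.

By (G2), $0\le\mathrm{ALG}\le\mathrm{OPT}\le\sqrt{2C}$. Choosing the path that maximizes $\langle W_{1/2},x\rangle$ satisfies (O), so $\mathrm{OPT}>0$.

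Rules can be *mixed* by choosing among them at random at time zero. This averages both the gains and the profiles.

**Lemma 1.** *For $\eta\ge0$, every rule can be converted into a rule with $(1+\eta)^{-3/2}$ times its gain, whose profile $\tilde r$ satisfies*

$$\tilde r\Bigl(\frac t{1+\eta}\Bigr)=\frac{r(t)+\eta}{1+\eta}\qquad(0\le t\le1).$$

*If $r+\eta$ satisfies (O), the original gain is at most $(1+2\eta)\mathrm{OPT}(X)$. If $r+\eta$ satisfies (A), it is at most $(1+2\eta)\mathrm{ALG}(X)$.*

*Proof.* With probability $\eta/(1+\eta)$, use a fixed path, which has gain 0 and profile 1. Then run time faster by the factor $1+\eta$, divide $W$ by $\sqrt{1+\eta}$, and continue it independently up to time 1. This gives the stated gain and profile.

If $r+\eta$ satisfies one of the conditions, so does $\tilde r$. Since $r+1$ satisfies both, we may assume $\eta\le1$, and then $(1+\eta)^{3/2}\le1+2\eta$. $\square$

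**Lemma 2.** *Fix $X$ and an integer $K\ge1$.*

*(a) There is a nondecreasing step function $\gamma\ge0$ such that every rule satisfies*
$$\mathrm{gain}+\frac12\int_0^1\gamma(t)\bigl(r(t)-t\bigr)\,dt\le(1+1/K)\,\mathrm{OPT}(X).$$

*(b) Let $0=t_0\le\dots\le t_K=1$ and $\rho_j\ge t_{j+1}-1/K$ for $j<K$. There are $\lambda_j\ge0$ with $\sum_j\lambda_j\le2\,\mathrm{ALG}(X)$ such that every rule satisfies*
$$\mathrm{gain}+\sum_{j<K}\lambda_j\bigl(r(t_j)-\rho_j\bigr)\le(1+2/K)\,\mathrm{ALG}(X).$$

*Proof.* Let $y_0,\dots,y_{K-1}$ be affine functions of the profile, and put $\eta=\max(0,-y_0,\dots,-y_{K-1})$. Suppose that every rule has gain at most $a+b\eta$. Equivalently,
$$\sup_{\text{rules}}\ \min_{\lambda\ge0,\ \sum\lambda_j\le b}\Bigl(\mathrm{gain}+\sum_j\lambda_jy_j\Bigr)\le a .$$
By mixing, the attainable vectors $(\mathrm{gain},y)$ form a convex set. The minimax theorem thus gives a single $\lambda$ that works for all rules.

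For (b), take $y_j=r(t_j)-\rho_j$. On $[t_j,t_{j+1})$ we have $r(t)\ge\rho_j-\eta\ge t-1/K-\eta$. Lemma 1 bounds the gain by $(1+2/K+2\eta)\mathrm{ALG}(X)$, as required.

For (a), let $I(t)$ be the integral in (O), and take $t_j=j/K$ and $y_j=I(t_j)/(1-t_j)$. The function $I(t)-t^2/2$ is concave. On $[t_j,t_{j+1}]$ this gives
$$I(t)\ge-\eta(1-t)-\tfrac12(t-t_j)(t_{j+1}-t)\ge-\bigl(\eta+\tfrac1{2K}\bigr)(1-t).$$
Lemma 1 bounds the gain by $(1+1/K+2\eta)\mathrm{OPT}(X)$. With the resulting $\lambda$, put $\gamma=2\sum_j\lambda_j(1-t_j)^{-1}\mathbf 1_{[t_j,1]}$. $\square$

## 3 The optimal value

We first treat long series compositions of a fixed graph. For $X$ as in Definition 2, let $H^\circ$ be the centered Gaussian process on $X$ with covariance $\langle x,y\rangle^2/(2\ell)$, and put $e(X)=\mathbb E\max H^\circ/\ell$. The same definitions apply to the product $X^N$, with $N\ell$ in place of $\ell$.

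We quote the following result.

**Parisi formula** ([21], in the form of [6,7]). *Let $\beta>0$ and $F(y)=\beta^{-1}\ln\sum_{x\in X}e^{\beta\langle y,x\rangle}$. For $\theta\ge1$ and a nondecreasing step function $\gamma:[0,\theta]\to[0,\beta]$, let $\Phi$ be the Cole–Hopf solution of*
$$\partial_t\Phi+\tfrac12\bigl(\Delta\Phi+\gamma\|\nabla\Phi\|^2\bigr)=0,\qquad\Phi(\theta,\cdot)=F .$$
*Then*
$$\lim_{N\to\infty}\frac{\mathbb E\ln\sum_{x\in X^N}e^{\beta H^\circ(x)}}{\beta N\ell}=\inf_{\theta,\gamma}\Bigl\{\frac{\Phi(0,0)}\ell-\frac12\int_0^\theta t\gamma(t)\,dt+\frac\beta4(\theta-1)^2\Bigr\}. \tag{2}$$

This is the formula for vector spins with the convex covariance function $\xi(a)=\beta^2(\operatorname{tr}a)^2/(2\ell)$. The matrix order parameter enters only through its trace. The self-overlap correction used in [6,7] is here the constant $\beta^2\ell/4$ per spin, which we have added back.

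**Lemma 3.** $e(X)\le\lim_{N\to\infty}e(X^N)=\mathrm{OPT}(X)$.

*Proof.* For the inequality we follow [12]. Compare $H^\circ$ on $X^N$ with a sum of $N$ independent processes, one on each factor. If $R_i=\langle x^i,y^i\rangle/\ell$ and $\bar R$ is their mean, the increments have variances $N\ell(1-\bar R^2)$ and $\ell\sum_i(1-R_i^2)$, respectively. The first is at least the second, so (G1) gives $e(X)\le e(X^N)$.

To evaluate (2), we use its control representation, as in [1]. Let $u$ be bounded and progressively measurable, and let $dY=\gamma u\,dt+dW$ with $Y_0=0$. Itô's formula gives
$$\mathbb EF(Y_\theta)-\frac12\mathbb E\int_0^\theta\gamma\|u\|^2dt=\Phi(0,0)-\frac12\mathbb E\int_0^\theta\gamma\|u-\nabla\Phi(t,Y_t)\|^2dt. \tag{3}$$

Take a rule satisfying (O), extend it to $[0,\theta]$ with $m_t=x$ for $t\ge1$, and put $u=m$. Since $F(y)\ge\langle y,x\rangle$, equation (3) yields $\Phi(0,0)/\ell\ge\mathrm{gain}+\frac12\int_0^\theta\gamma r$. The expression in braces in (2) is therefore at least
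$$\mathrm{gain}+\frac12\int_0^1\gamma(t)(r(t)-t)\,dt-\frac12\int_1^\theta\gamma(t)(t-1)\,dt+\frac\beta4(\theta-1)^2 .$$
The first integral is nonnegative by (O) and the monotonicity of $\gamma$. The last two terms have a nonnegative sum because $\gamma\le\beta$. Thus (2) is at least $\mathrm{OPT}(X)$.

Conversely, take $\theta=1$, the function $\gamma$ of Lemma 2(a), and $\beta\ge\max\gamma$. The gradient $\nabla\Phi$ is bounded and Lipschitz in space, so we may use $u_t=\nabla\Phi(t,Y_t)$. Let $x$ maximize $\langle Y_1,x\rangle$. This defines a rule. From (3) and $\langle u,m\rangle-\frac12\|u\|^2\le\frac12\|m\|^2$ we obtain
$$\frac{\Phi(0,0)}\ell\le\frac{\ln|X|}{\beta\ell}+\mathrm{gain}+\frac12\int_0^1\gamma r .$$
Hence (2) is at most $(1+1/K)\mathrm{OPT}(X)+\ln|X|/(\beta\ell)$.

The quotient on the left of (2) differs from $e(X^N)$ by at most $\ln|X|/(\beta\ell)$. Letting $\beta\to\infty$ and then $K\to\infty$ proves the claim. $\square$

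**Theorem 1.** *For every additive sequence, with costs as in Section 2,*
$$\frac{\mu\binom L2-z^*}{\sigma L^{3/2}}\longrightarrow\mathrm{OPT}\qquad\text{in probability.}$$

*Proof.* Lemma 3 gives $e(X_n)\le\mathrm{OPT}$. For fixed $M$ and $N=\lfloor n/M\rfloor$, the set $X_n$ contains a copy of $X_M^N$, extended by $O(1)$ fixed arcs. These arcs change the variances of increments by $O(1)$. So (G1) and Lemma 3 give $\liminf e(X_n)\ge\mathrm{OPT}(X_M)$, and hence $e(X_n)\to\mathrm{OPT}$.

For Gaussian costs, $H$ has covariance $(\langle x,y\rangle^2-\langle x,y\rangle)/(2L)$. This is within $1/2$ of the covariance of $H^\circ$, so (G1) gives $\mathbb E\max H/L\to\mathrm{OPT}$.

For bounded costs we interpolate, as in [5]. The estimate must not depend on the number of arcs. Fix $\beta$ and put $f(J)=\beta^{-1}\ln\sum_xe^{\beta H(x)}$, which is within $CL/\beta$ of $\max H$. For a pair $p$ of arcs, let $\pi_p$ be the probability that both lie on a path drawn with weights $e^{\beta H(x)}$. Then
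$$|\partial_p^3f|\le\beta^2L^{-3/2}\pi_p,\qquad\sum_p\pi_p\le L^2 .$$
Changing $J_p$ by $h$ changes $\pi_p$ by a factor of at most $e^{\beta|h|}$.

Let $Y=\sqrt s\,J+\sqrt{1-s}\,J'$, where $J'$ is an independent Gaussian instance. Then $\frac d{ds}\mathbb Ef(Y)=\sum_p\mathbb E[\dot Y_p\,\partial_pf(Y)]$. Expand $\partial_pf$ in its $p$-th argument around 0. The constant and linear terms contribute nothing, since $\mathbb E\dot Y_p=\mathbb E\dot Y_pY_p=0$. Writing $\pi_p^0$ for the value of $\pi_p$ at $Y_p=0$, the remainder is at most
$$\beta^2L^{-3/2}\,\mathbb E\bigl[|\dot Y_p|Y_p^2e^{\beta|Y_p|}\bigr]\,\mathbb E\pi_p^0 .$$
By independence, $\mathbb E\pi_p\ge\mathbb E\pi_p^0\cdot\mathbb Ee^{-\beta|Y_p|}$. The derivative is thus $O_\beta\bigl(\sqrt L\,(s^{-1/2}+(1-s)^{-1/2})\bigr)$. Integrating over $s$, and letting $n$ and then $\beta$ tend to infinity, we again get $\mathbb E\max H/L\to\mathrm{OPT}$.

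Finally, $\max H$ is convex and $\sqrt L$-Lipschitz in the entries of $J$. By the convex or Gaussian Poincaré inequality [3, Chapter 3], its variance is $O(L)$. The result follows from (1). $\square$

## 4 Algorithms

We now show that ALG can be approached in quadratic time, and that it is the limit for stable algorithms.

### 4.1 A message passing scheme

The algorithm works in a corridor of small blocks joined in series, and runs one rule in every block. The rewards are generated by multiplying $J$ with the part of the solution decided so far. Condition (A) ensures that this produces rewards as fast as the rule uses them. The scheme adapts [10,19] to blocks.

**Theorem 2.** *For every additive sequence, every cost law as in Section 2 and every $\varepsilon>0$, there is a randomized algorithm that uses $O(L^2)$ arithmetic operations and returns a path with $H(x)\ge(\mathrm{ALG}-\varepsilon)L$ with probability tending to one.*

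The algorithm evaluates finitely many fixed functions of a bounded number of variables, each at unit cost. These functions and the implied constant depend on $\varepsilon$, the sequence and the cost law, but not on $n$.

*Proof.* **Preparing the rule.** By Lemma 1, there are $M$, $\eta>0$ and a rule on $X=X_M$ with gain above $\mathrm{ALG}-\varepsilon/2$ and $r(t)\ge\min(1,t+\eta)$. Put $s_0=0$ and $s_{k+1}=r(s_k)$, and let $K$ be the first index with $r(s_K)=1$. Write $m_k$ for $m_{s_k}$, so that $m_K=x$. With $m_{-1}=0$, define
$$u_k=m_k-m_{k-1},\qquad\delta_k=\mathbb E\|u_k\|^2/\ell\qquad(0\le k\le K).$$
Martingale differences are orthogonal, so $\delta_k=s_{k+1}-s_k>0$. The vectors $g_{k+1}=(W_{s_{k+1}}-W_{s_k})/\sqrt{\delta_k}$ are standard Gaussian. With $a_{jk}=\mathbb E\langle g_{j+1},u_k\rangle/\ell$, the gain equals
$$\Gamma=\sum_{0\le j<k\le K}\sqrt{\delta_j}\,a_{jk}. \tag{4}$$

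Sample $m_0,g_1,m_1,\dots,g_K,m_K$ successively from their conditional laws, using an independent uniform seed $\omega_k$ for $m_k$. Then $x$ is a function of $(\omega,g)$, and
$$m_k=\mathbb E[m_K\mid\omega_0,\dots,\omega_k,g_1,\dots,g_k]. \tag{5}$$

Approximate the point mass at $x$, in mean square, by a probability vector $\pi(\omega,g)$ on $X$. By conditioning and Gaussian smoothing, we can let $\pi$ depend on finitely many bits of $\omega$ and have bounded derivatives of every order in $g$. Redefine $m_K$ as the mean of $\pi$, define $m_k$ by (5), and recompute $u_k,\delta_k,a_{jk}$ and $\Gamma$. If the approximation is close enough, then still $\delta_k>0$ and $\Gamma>\mathrm{ALG}-\varepsilon/2$.

**The algorithm.** Take $N=\lfloor n/M\rfloor$ copies of $G_M$ in series inside $G_n$. The $O(1)$ arcs needed to complete a path change $H$ by $o(L)$ in probability, so we assume $L=N\ell$. Restrict $J$ to the $ND$ arcs of these blocks and put $A=J/\sqrt L$. Draw independent seeds for the blocks.

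For $k=0,\dots,K$, let $\mathbf u_k\in\mathbb R^{ND}$ be obtained by evaluating $u_k$ in each block, with the corresponding blocks of $\mathbf z_1,\dots,\mathbf z_k$ in place of $g_1,\dots,g_k$. For $k<K$, put
$$\mathbf z_{k+1}=\frac{A\mathbf u_k}{\sqrt{\delta_k}}-\sum_{j<k}\frac{a_{jk}}{\sqrt{\delta_j\delta_k}}\,\mathbf u_j . \tag{6}$$
Finally, draw a path in each block independently from its vector $\pi$, and concatenate these paths. The output $x$ has conditional mean $\mathbf m=\sum_k\mathbf u_k$. The work is dominated by $K$ products with $A$, which take $O(L^2)$ operations.

We use the standard fact that all moments of the operator norm $\|A\|$ are bounded uniformly in $N$, for independent centered entries of $J$ that are uniformly subgaussian.

The last step loses only $o(L)$ in probability. Indeed,
$$H(x)-H(\mathbf m)=\langle A\mathbf m,x-\mathbf m\rangle+\tfrac12\langle x-\mathbf m,A(x-\mathbf m)\rangle .$$
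The diagonal blocks of the quadratic term contribute $O(N\max|A_{ef}|)$. The rest has conditional second moment $O(N\|A\|^2)$, because the blocks of $x-\mathbf m$ are independent and centered. It remains to study $H(\mathbf m)/L$.

**Gaussian costs.** We use Gaussian conditioning, as in [2]. All estimates in this step hold in probability, and vector errors are measured in Euclidean norm. Add independent $N(0,2)$ diagonal entries to $J$ to obtain a matrix $\tilde J$ from the Gaussian orthogonal ensemble (GOE). Then $\|\tilde J-J\|=o(\sqrt N)$.

We construct vectors $\mathbf g_1,\dots,\mathbf g_K$ recursively. Let $\bar{\mathbf u}_k$ be defined like $\mathbf u_k$, with $\mathbf g$ in place of $\mathbf z$. Let $\mathbf e_0,\dots,\mathbf e_k$ be the Gram–Schmidt orthonormalization of $\bar{\mathbf u}_0,\dots,\bar{\mathbf u}_k$, completed arbitrarily if these are dependent. Let $P_k$ project onto the orthogonal complement of $\mathbf e_0,\dots,\mathbf e_k$. Define $\mathbf g_{k+1}$ as $P_k\tilde J\mathbf e_k$ plus an independent standard Gaussian vector in the span of $\mathbf e_0,\dots,\mathbf e_k$.

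Condition on the seeds and on $\mathbf g_{j+1}$ and $\tilde J\mathbf e_j$ for $j<k$. By induction and orthogonal invariance, the compression of $\tilde J$ to the range of $P_{k-1}$ is still GOE. Therefore the $\mathbf g_k$ are independent standard Gaussian vectors, independent of the seeds. Moreover,
$$\langle\mathbf e_k,\tilde J\mathbf e_k\rangle=O(1),\qquad\langle\mathbf e_j,\tilde J\mathbf e_k\rangle=\langle\mathbf g_{j+1},\mathbf e_k\rangle\quad(j<k). \tag{7}$$

The law of large numbers over the blocks gives
$$\langle\bar{\mathbf u}_j,\bar{\mathbf u}_k\rangle/L\to\delta_k\mathbf 1_{j=k},\qquad\langle\mathbf g_{j+1},\bar{\mathbf u}_k\rangle/L\to a_{jk}.$$
In particular, $\mathbf e_k=\bar{\mathbf u}_k/\sqrt{L\delta_k}+o(1)$. Expanding $\tilde J\mathbf e_k$ by (7), we get
$$\frac{A\bar{\mathbf u}_k}{\sqrt{\delta_k}}=\mathbf g_{k+1}+\sum_{j<k}\frac{a_{jk}}{\sqrt{\delta_j\delta_k}}\,\bar{\mathbf u}_j+o(\sqrt N).$$
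The functions $u_k$ are Lipschitz. Comparison with (6) thus shows by induction that $\mathbf z_k-\mathbf g_k$ and $\mathbf u_k-\bar{\mathbf u}_k$ are $o(\sqrt N)$. By (7), $\langle\mathbf u_j,A\mathbf u_k\rangle/L$ tends to $\sqrt{\delta_j}a_{jk}$ for $j<k$ and to 0 for $j=k$. Hence $H(\mathbf m)/L\to\Gamma$, by (4).

**Bounded costs.** We use Lindeberg's method; compare [8]. Assume first that $\mathbb EJ_{ef}^3=0$. Let $\partial$ denote differentiation with respect to one variable $J_{ef}=J_{fe}$. Let $B$ stand for bounds of the form $c(1+\|A\|)^c$, with $c$ independent of $N$.

Each vector $\mathbf y$ among $\mathbf z_k,\mathbf u_k,\mathbf m,A\mathbf m$ satisfies
$$\|\mathbf y\|\le B\sqrt N,\qquad\|\partial^i\mathbf y\|\le BN^{-i/2}\quad(1\le i\le4).$$
This follows by induction along the algorithm. For multiplication by $A$, use
$$\partial^i(A\mathbf u)=A\,\partial^i\mathbf u+i(\partial A)\,\partial^{i-1}\mathbf u ,$$
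where $\partial A$ has only two nonzero entries, equal to $L^{-1/2}$, and $\|\mathbf u\|_\infty\le1$. For the blockwise functions, the chain rule bounds the norm of the $i$-th derivative by a bounded sum of products of norms of derivatives whose orders add up to $i$.

It follows that $|\partial^i(H(\mathbf m)/L)|\le BN^{-(i+1)/2}$. For a bounded test function $\phi$ with four bounded derivatives, we obtain $|\partial^4\phi(H(\mathbf m)/L)|\le BN^{-5/2}$. Replace the $O(N^2)$ entries by Gaussians one at a time. The first three moments agree, so Taylor's formula shows that $\mathbb E\phi(H(\mathbf m)/L)$ changes by $O(N^{-1/2})$ in total. Hence $H(\mathbf m)/L\to\Gamma$ in probability.

For a general bounded law, run the algorithm on $\sqrt{1-\tau}\,J+\sqrt\tau\,J''$. Here $J''$ has independent two-valued entries of mean 0 and variance 1, with third moment chosen to cancel that of the first summand. By Theorem 1, the second summand contributes at most $(\sqrt\tau\,\mathrm{OPT}+o(1))L$ to any path. A small fixed $\tau>0$ completes the proof. $\square$

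### 4.2 A matching bound for stable algorithms

In this subsection the costs are Gaussian. Two instances are *$p$-correlated* if $J'=pJ+\sqrt{1-p^2}\,J''$, where $J''$ is an independent copy of $J$. The following is a weak form of the overlap concentration in [15].

**Definition 3.** Run an algorithm on two $p$-correlated instances with the same internal randomness, and let $R_p$ be the fraction of arcs shared by the two output paths. The algorithm is *stable* if $\sup_{0\le p\le1}\operatorname{Var}R_p\to0$. Its running time is not restricted.

The algorithm of Theorem 2 has a stable version. By averaging, its block seeds can be fixed so that the guarantee is kept. Implement the last step by comparing one uniform number per block with the cumulative sums of $\pi$. Given the two instances, $R_p$ then has variance $O(1/N)$, and its mean is an average over the blocks of a Lipschitz function of their vectors $\pi$. By (6), the differential of each $\mathbf z_k$ with respect to $J$ has operator norm at most $B$. The gradient of this mean therefore has mean square $O(1/N)$, and the Gaussian Poincaré inequality gives $\operatorname{Var}R_p=O(1/N)$, uniformly in $p$.

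**Theorem 3.** *For every additive sequence with Gaussian pair costs, the output of every stable algorithm satisfies $\limsup\mathbb EH(x)/L\le\mathrm{ALG}$.*

The tree of correlated instances below, and the use of concentration at each of its levels, come from Huang and Sellke [15,16]. We combine them with (G1) and a net of averages of paths, which makes the argument independent of the number of arcs.

*Proof.* Fix integers $K$ and $b$. By the Hermite expansion, $\chi(p)=\mathbb ER_p$ is a power series with nonnegative coefficients, and $\chi(1)=1$. Choose $0=p_0\le\dots\le p_K=1$ such that the numbers $\rho_j=\chi(p_j)$ satisfy $\rho_{j+1}-\rho_j\le1/K$. Put $t_j=p_j\rho_j$. Lemma 2(b), applied to $X_n$, provides multipliers $\lambda_j$ with $\sum_j\lambda_j\le2\,\mathrm{ALG}$.

**Correlated instances.** Take a $b$-ary tree of depth $K$. Write $\alpha|j$ for the ancestor of a leaf $\alpha$ at depth $j$, and $\alpha\wedge\alpha'$ for the depth of the last common ancestor of two leaves. Attach an independent Gaussian instance $J^{(w)}$ and an independent standard Gaussian vector $g^{w}$ to each node $w$ other than the root. Set
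$$J^\alpha=\sum_{j=1}^K\sqrt{p_j-p_{j-1}}\,J^{(\alpha|j)},\qquad h^\alpha=\sum_{j=1}^K\sqrt{t_j-t_{j-1}}\,g^{\alpha|j}.$$

Let $\mathcal T$ be the set of tuples $\mathbf x=(x^\alpha)$ of paths with $|\langle x^\alpha,x^{\alpha'}\rangle/L-\rho_{\alpha\wedge\alpha'}|\le\delta_n$ for all pairs of leaves. If $\delta_n\to0$ slowly enough, stability implies that the outputs on the instances $J^\alpha$ form an element of $\mathcal T$ with probability tending to one. Let $H^\alpha$ be the objective for $J^\alpha$, and define
$$\mathcal Q(\mathbf x)=\operatorname{avg}_\alpha H^\alpha(x^\alpha),\qquad\mathcal L(\mathbf x)=\operatorname{avg}_\alpha\langle h^\alpha,x^\alpha\rangle .$$
Since $\mathbb E\max|H|^2=O(L^2)$, we have $\mathbb EH(x)\le\mathbb E\max_{\mathcal T}\mathcal Q+o(L)$.

For $\mathbf x,\mathbf y\in\mathcal T$ and leaves $\alpha,\alpha'$, abbreviate $R=\langle x^\alpha,y^{\alpha'}\rangle/L$, $p=p_{\alpha\wedge\alpha'}$ and $\rho=\rho_{\alpha\wedge\alpha'}$. Uniformly in $\mathbf x$ and $\mathbf y$,
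$$\mathbb E(\mathcal Q(\mathbf x)-\mathcal Q(\mathbf y))^2=L\operatorname{avg}_{\alpha,\alpha'}p(\rho^2-R^2)+o(L),$$
$$\mathbb E(\mathcal L(\mathbf x)-\mathcal L(\mathbf y))^2=L\operatorname{avg}_{\alpha,\alpha'}2p\rho(\rho-R)+o(L).$$
We have $\rho^2-R^2\le2\rho(\rho-R)$ and $\ln|\mathcal T|=O(L)$. So (G1) gives
$$\mathbb EH(x)\le\mathbb E\max_{\mathcal T}\mathcal L+o(L). \tag{8}$$

**A recursion on the tree.** Let $\mathcal N$ be the set of averages of $K$ paths, so that $\ln|\mathcal N|\le KCL$. For $\mathbf x\in\mathcal T$ and a node $w$ of depth $j<K$, let $\bar x^w$ be the average of the paths at the leaves below $w$. Sampling $K$ of these paths shows that some $u^w\in\mathcal N$ has $\|u^w-\bar x^w\|^2\le L/K$. Consequently,
$$2\langle u^w,\bar x^w\rangle-\|u^w\|^2\ge\|\bar x^w\|^2-L/K\ge L(\rho_j-\delta_n-1/K). \tag{9}$$

At the leaves put $\Psi_\alpha(y)=\max_{x\in X_n}\langle y,x\rangle$. At a node $w$ of depth $j<K$, with children $c$, put
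$$\Psi_w(y)=\max_{u\in\mathcal N}\Bigl\{\operatorname{avg}_c\Psi_c\bigl(y+2\lambda_ju+\sqrt{t_{j+1}-t_j}\,g^c\bigr)-\lambda_j\|u\|^2\Bigr\}.$$
Inserting the choices $u^w$ and $x^\alpha$ and using (9), we get
$$\max_{\mathcal T}\mathcal L\le\Psi_{\rm root}(0)-L\sum_j\lambda_j\rho_j+2\,\mathrm{ALG}\,L/K+o(L). \tag{10}$$

Define deterministic functions $\psi_K,\dots,\psi_0$ by the same recursion, with a Gaussian expectation in place of the average over children.

For fixed $y$ and $u$, the term of a child $c$ is a maximum of affine functions of the Gaussian vectors in its subtree. Each linear part is an average of Gaussian variables of variance at most $L$. The term is thus $\sqrt L$-Lipschitz. Different children use disjoint variables, so their average is $\sqrt{L/b}$-Lipschitz. By (G2) and induction from the leaves,
$$\mathbb E\Psi_w(y)\le\psi_j(y)+(K-j)L\sqrt{2KC/b} \tag{11}$$
for every $y$ and every node $w$ of depth $j$.

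**Back to a rule.** Follow the maximizers in the recursion for $\psi$, using the increments of a Brownian motion $W$ as the Gaussian terms. This gives $\mathcal F_{t_j}$-measurable vectors $u_j$ and a final path $x'$, hence a rule on $X_n$. It satisfies
$$\psi_0(0)=\mathbb E\Bigl[\langle W_1,x'\rangle+\sum_j\lambda_j\bigl(2\langle u_j,m_{t_j}\rangle-\|u_j\|^2\bigr)\Bigr]\le L\Bigl(\mathrm{gain}+\sum_j\lambda_jr(t_j)\Bigr).$$
Together with (8), (10), (11) and Lemma 2(b), this yields
$$\limsup\mathbb EH(x)/L\le(1+4/K)\,\mathrm{ALG}+K\sqrt{2KC/b}.$$
Let $b\to\infty$ and then $K\to\infty$. $\square$

Theorem 3 is not a hardness result for all polynomial-time algorithms. Overlap obstructions can occur in easy problems, including the linear shortest path problem on sparse random graphs [17,18].

## 5 Comparison of the two constants

Condition (O) lets a rule postpone decisions as long as it catches up on average, whereas (A) never lets it fall behind. We repair a rule satisfying (O) by running it on a random clock. The law of the clock does not depend on the rule or on $X$.

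**Theorem 4.** *For every set $X$ as in Definition 2, $\mathrm{ALG}(X)\ge0.868\,\mathrm{OPT}(X)$. In particular, $\mathrm{ALG}\ge0.868\,\mathrm{OPT}$ for every additive sequence.*

*Proof.* Take a rule satisfying (O), and let $T\in[0,1]$ be a random variable with distribution function $r$. Condition (O) says that
$$\mathbb E(T-a)_+=\int_a^1(1-r(t))\,dt\le\frac{(1-a)^2}2\qquad(0\le a\le1). \tag{12}$$
By the Riesz representation theorem, there is a square-integrable function $v$ with
$$\mathbb E\Bigl\langle\int_0^1h\,dW,\,x\Bigr\rangle=\ell\int_0^1hv$$
for every deterministic square-integrable scalar function $h$. The gain is $\int_0^1v$.

**Changing the clock.** Let $\varphi$ be a piecewise smooth increasing bijection of $[0,1]$ with positive derivative. Let $\epsilon(t)\in\{-1,1\}$ be the sign of $v(t)$. Then
$$W'_{\varphi(t)}=\int_0^t\epsilon\sqrt{\varphi'}\,dW$$
defines a Brownian motion for the filtration $\mathcal F'_{\varphi(t)}=\mathcal F_t$. Keeping $x$, we obtain a rule with gain $\int|v|\sqrt{\varphi'}$ and profile $y\mapsto\Pr[\varphi(T)\le y]$.

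We mix these rules over a family $\varphi_V$, where $V$ is uniform on $(0,1)$ and independent of everything else. It suffices to achieve
$$\Pr[\varphi_V(T)\le y]\ge y\quad\text{for all }y\in[0,1], \tag{13}$$
$$\mathbb E\sqrt{\varphi_V'(t)}\ge0.868\quad\text{for almost all }t. \tag{14}$$

**An upper envelope for the clock.** Define
$$B_V(t)=\begin{cases}\dfrac V{2(1-t)}&t\le1-V,\\[2mm]1-\dfrac{1-t}{2V}&t\ge1-V.\end{cases}$$
For $y\le1/2$ we have $\Pr[B_V(t)\le y]=2y(1-t)$. Since $\mathbb ET\le1/2$ by (12), this gives $\Pr[B_V(T)\le y]\ge y$.

For $1/2<y<1$ and $a=2y-1$ we have
$$\Pr[B_V(t)\le y]=1-\frac{(t-a)_+}{1-a}.$$
Now (12) gives $\Pr[B_V(T)\le y]\ge1-(1-a)/2=y$. Hence (13) holds whenever $\varphi_V\le B_V$.

**The clock.** We replace an initial part of $B_V$ by a segment through the origin:
$$\varphi_V(t)=\begin{cases}2Vt&V\le\frac12,\ t\le\frac12,\\[1mm]\bigl(\frac32-\frac1{4V}\bigr)t&V>\frac12,\ t\le\frac23,\\[1mm]B_V(t)&\text{otherwise.}\end{cases}$$
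Each $\varphi_V$ is a continuous increasing bijection of $[0,1]$.

We check that $\varphi_V\le B_V$. For $t\le1-V$ we have $B_V(t)\ge2Vt$, because $4t(1-t)\le1$. This settles the case $V\le1/2$. It also settles $V>1/2$ and $t\le1-V$, since then $2V\ge\frac32-\frac1{4V}$. Finally, for $V>1/2$, both functions are affine on $[1-V,2/3]$ and agree at $2/3$. So (13) holds.

For (14), let first $t<2/3$. If $V\le1/2$, then $\varphi_V$ is convex, so $\varphi_V'\ge2V$. Therefore
$$\mathbb E\sqrt{\varphi_V'(t)}\ge\frac13+\int_{1/2}^1\sqrt{\frac32-\frac1{4V}}\,dV\ge\frac13+\frac18\Bigl(1+2\sqrt{\tfrac76}+\sqrt{\tfrac54}\Bigr)>0.868 .$$
The second inequality is the trapezoidal rule for a concave integrand.

For $t>2/3$ we have $\varphi_V=B_V$ for all $V$, and
$$\mathbb E\sqrt{B_V'(t)}=\int_0^{1-t}\frac{\sqrt{V/2}}{1-t}\,dV+\int_{1-t}^1\frac{dV}{\sqrt{2V}}=\sqrt2\Bigl(1-\frac23\sqrt{1-t}\Bigr)>0.869 .$$
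This proves (14). $\square$

Since $\mathrm{OPT}>0$, Theorems 1, 2 and 4 give the approximation guarantee.

**Corollary 1.** *Consider directed grids of fixed dimension, or any additive sequence, with bounded linear costs and i.i.d. bounded or Gaussian pair costs of positive variance. A randomized algorithm using $O(L^2)$ arithmetic operations finds, with probability tending to one, a path $x$ with*
$$\mu\binom L2-z(x)\ \ge\ 0.86\left(\mu\binom L2-z^*\right).$$

The two constants can differ. The ratio $2\sqrt2/3$ in the next statement is known from large average submatrices [11] and random graph alignment [9].

**Proposition 1.** *Let $G_n$ consist of $n$ bundles of $\nu$ parallel arcs in series. Then $\limsup_{\nu\to\infty}\mathrm{ALG}/\mathrm{OPT}\le2\sqrt2/3$.*

*Proof.* Choosing the best arc of one bundle at time $1/2$ gives $\mathrm{OPT}\ge(1-o(1))\sqrt{\ln\nu}$.

A rule on $X_M$ gives a rule on $X_1$ with the same gain and profile, by observing one uniformly random bundle. It therefore suffices to consider a rule on $X_1$ satisfying (A). We identify $x$ with the chosen arc.

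Fix $K$. For $1\le k\le K$, put $t_k=k/K$ and $S_k=\{e:m_{t_k}(e)\ge1/K\}$. Then $|S_k|\le K$, and
$$\Pr[x\in S_k]\ge\mathbb E\sum_{e\in S_k}m_{t_k}(e)^2\ge r(t_k)-\frac1K\ge\frac{k-1}K .$$
Let $\kappa\le K$ be the first index with $x\in S_\kappa$. Then $t_\kappa$ is stochastically dominated by $U+2/K$, where $U$ is uniform on $[0,1]$. Moreover,
$$W_1(x)\le\sqrt{2t_\kappa\ln\nu}+\sum_k\Bigl(\max_eW_{t_k}(e)-\sqrt{2t_k\ln\nu}\Bigr)_++\sum_k\sum_{e\in S_k}|W_1(e)-W_{t_k}(e)| .$$
Each maximum has mean at most $\sqrt{2t_k\ln\nu}$ and variance at most 1, so the first sum has expectation at most $K$. The set $S_k$ is $\mathcal F_{t_k}$-measurable, so the double sum has expectation at most $K^2$. Thus
$$\mathrm{ALG}\le\Bigl(\tfrac23+\sqrt{2/K}\Bigr)\sqrt{2\ln\nu}+K+K^2 .$$
Let $\nu\to\infty$ and then $K\to\infty$. $\square$

## 6 Conclusion

For the QSPP on directed grids with bounded linear costs and i.i.d. bounded or Gaussian pair costs, we have characterized the optimal saving by a variational formula. A quadratic-time algorithm obtains at least 86% of it with high probability. For Gaussian costs, the same scheme comes arbitrarily close to the best asymptotic performance of any stable algorithm.

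The results are asymptotic. We have not evaluated the two constants numerically or bounded the block size needed for a given accuracy, so we make no prediction for instances as small as those in [23]. Two questions remain open. The first is whether $\mathrm{ALG}=\mathrm{OPT}$ on the square grid. The second is the best universal factor in Theorem 4, which lies between $0.868$ and $2\sqrt2/3$.
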